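Claude

*Autonomous unpublished manuscript*

Article

# Stable Tensor Principal Component Pursuit on Tall Tensors: Error Saturation and Matching Lower Bounds

**Abstract:** Tensor data collected by sensors often have one side much longer than the others. Stable Tensor Principal Component Pursuit (STPCP) recovers an $n_1\times n_2\times n_3$ tensor of low tubal rank, $n_1\ge n_2$, from sparse corruptions and noise of Frobenius norm at most $\delta$. This paper asks whether its worst-case error grows with the long side $n_1$. We show that the error grows until $n_1=n_2n_3$ and then saturates. Specifically, we prove an upper bound of order $\min\{\sqrt{n_1n_2n_3},\,n_2n_3\}\,\delta$ under tensor incoherence, with a constant fraction of corrupted entries. For matrices, this removes the long side from the classical bound for stable principal component pursuit. We also construct instances on which every solution attains the bound up to logarithmic factors, for all polynomially related dimensions. In particular, the best factor that does not involve $n_1$ is, up to logarithms, the square of the previously stated factor $\sqrt{n_2n_3}$.

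**Keywords:** tensor principal component pursuit; stable recovery; tubal nuclear norm; aspect ratio; lower bound

## 1. Introduction

Many sensing systems produce unbalanced data. A large network may have a great many nodes, each recording a moderate number of channels over a time window. Such data are commonly modeled as

$$M=L_0+S_0+E_0\in\mathbb R^{n_1\times n_2\times n_3},\qquad \|E_0\|_F\le\delta, \tag{1}$$

where $L_0$ has low tubal rank, $S_0$ collects sparse gross corruptions, and $E_0$ is arbitrary noise. After transposing, we may assume $n_1\ge n_2$. Fang, Wei and Zhang [1] studied the STPCP estimator

$$(\hat L,\hat S)\in\operatorname*{argmin}_{L,S}\ \|L\|_{\rm TNN}+\lambda\|S\|_1\quad\text{s.t.}\quad\|M-L-S\|_F\le\delta, \tag{2}$$

where $\|\cdot\|_{\rm TNN}$ is the tubal nuclear norm (TNN) and $\lambda=1/\sqrt{n_1n_3}$. Their Theorem 1 states bounds of the form

$$\|\hat L-L_0\|_F\le C\sqrt{n_2n_3}\,\delta,\qquad\|\hat S-S_0\|_F\le C\sqrt{n_1n_2n_3}\,\delta. \tag{3}$$

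Unlike the classical matrix bound [2], the first inequality does not contain $n_1$. The step of its proof that removes $n_1$ is not valid, and the inequality turns out to be false (Remark 3). It nevertheless raises a natural question: *does STPCP become less stable as the tensor becomes taller?*

We show that, up to logarithmic factors, the worst-case ratio of error to noise is

$$K:=\min\{\sqrt{n_1n_2n_3},\ n_2n_3\}. \tag{4}$$

Thus the long side matters exactly until it reaches the number of entries in a horizontal slice. For matrices it never matters. For $n_2=n_3=n$, the ratio grows from $n^{3/2}$ at $n_1=n$ to $n^2$ at $n_1=n^2$, and stays there.

The upper bound rests on a locality property. Up to constants, the false corruptions detected in one horizontal slice are bounded by the perturbation of that slice plus $n_2n_3$ times the average perturbation per slice. The lower bound rests on a tree construction that turns dense noise into an error concentrated on few entries.

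The paper is arranged as follows. Section 2 recalls the tensor singular value decomposition (t-SVD) and reviews related works. Section 3 gives the upper bound, and Section 4 gives the lower bound. Section 5 concludes. All proofs are in the appendix.

## 2. Preliminaries and Related Works

**Notations.** The horizontal slice $X(i,:,:)$ of a tensor $X$ is written $X_i$. The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise. Tube positions $t$ and frequencies $\omega$ are integers modulo $n_3$, and $\tilde X(\omega)=\sum_tX(:,:,t)e^{-2\pi\mathrm i\omega t/n_3}$ is a Fourier slice. We put

$$m=n_2n_3,\qquad \ell=\log(3n_1n_3).$$

### 2.1. Tensor Singular Value Decomposition

**Definition 1** (t-product and t-SVD [3]). The t-product $X*Y$ has Fourier slices $\tilde X(\omega)\tilde Y(\omega)$, and the transpose $X^\top$ has Fourier slices $\tilde X(\omega)^{\mathsf H}$. The tubal rank of $X$ is $r=\max_\omega\operatorname{rank}\tilde X(\omega)$. A skinny t-SVD is a factorization $X=U*\Lambda*V^\top$ in which $\tilde U(\omega)$ and $\tilde V(\omega)$ have $r$ orthonormal columns and $\tilde\Lambda(\omega)$ is diagonal and nonnegative.

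**Definition 2** (TNN and tensor spectral norm [4]).

$$\|X\|_{\rm TNN}=\frac1{n_3}\sum_\omega\|\tilde X(\omega)\|_*,\qquad\|X\|_{\rm sp}=\max_\omega\|\tilde X(\omega)\|.$$

These norms are dual. By Parseval's identity,

$$\|X*Y\|_F\le\|X\|_{\rm sp}\|Y\|_F,\qquad\|X\|_{\rm sp}\le\sqrt{n_3}\|X\|_F,\qquad\|X\|_F\le\sqrt{n_3}\|X\|_{\rm TNN}. \tag{5}$$

For factors $U,V$ as in Definition 1, the tangent space is $T=\{U*X^\top+Y*V^\top\}$. The projector onto its complement is $\mathcal P_{T^\perp}X=(I-U*U^\top)*X*(I-V*V^\top)$. Duality gives, for every $L$,

$$\|L\|_{\rm TNN}\ge\langle U*V^\top,L\rangle+\|\mathcal P_{T^\perp}L\|_{\rm TNN}. \tag{6}$$

A tensor $G$ belongs to $\partial\|L\|_{\rm TNN}$ if and only if $\|G\|_{\rm sp}\le1$ and $\langle G,L\rangle=\|L\|_{\rm TNN}$. In that case $\tilde G(\omega)v=u$ and $\tilde G(\omega)^{\mathsf H}u=v$ for each singular pair $(u,v)$ of $\tilde L(\omega)$ with positive singular value. Hence

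$$G*G^\top*L=L. \tag{7}$$

### 2.2. Related Works

Exact recovery in the noiseless case was proved by Candès et al. [5] for matrices and by Lu et al. [4] for tensors.

For arbitrary noise, Zhou et al. [2] proved the matrix bound $C\sqrt{n_1n_2}\,\delta$ and asked whether the dimension factor can be removed. The guarantee for square root principal component pursuit [6] has the same order. A bound of order $\sqrt n\,\delta$ for square matrices with missing entries is stated in [7], and (3) is stated in [1].

Other guarantees need further assumptions. Hsu et al. [8] limit the number of corruptions in each row and column in terms of the rank. The bounds in [9,10] use an entrywise bound on $L_0$ and do not vanish with the noise. Chen et al. [11] obtain near-optimal bounds for independent random noise and well-conditioned matrices of small rank.

On the negative side, Krahmer and Stöger [12] showed that dimension factors arise in matrix completion and blind deconvolution. They exhibit distant feasible points whose objective value is no larger than that of the truth. Our lower bound concerns the minimizers themselves.

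Our proofs use dual certificates, as in [4,5]. They also use symmetrization and contraction to sample an $l_1$-norm, an idea that goes back to Talagrand [13]. The main new ingredients are Lemmas A4 and A5.

## 3. Theoretical Guarantee for Tall Tensors

### 3.1. Assumptions

**Assumption 1** (Tensor incoherence). The tensor $L_0\ne0$ has a skinny t-SVD $U*\Lambda*V^\top$ with

$$\max_i\|U_i\|_F^2\le\frac{\nu n_2}{n_1},\qquad\max_j\|V_j\|_F^2\le\nu,\qquad\|U*V^\top\|_\infty\le\frac\lambda8. \tag{8}$$

**Assumption 2.** The tensor $S_0$ is supported in a set $\Omega$ drawn uniformly among the sets of $s$ entries.

In terms of the usual incoherence parameter $\mu$, we have $\nu=\mu r/m$. Lu et al. [4] assume $\nu\le c/\log^2(n_1n_3)$ and $\|U*V^\top\|_\infty\le\sqrt\nu\,\lambda$. The assumptions in [1] are the same with $\nu n_3$ in place of $\nu$ in these two inequalities. For small $c$, both settings are covered by the theorem below.

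### 3.2. A Theorem for Stable Recovery

**Theorem 1** (An Upper Bound That Saturates). *There is an absolute constant $c_0>0$ with the following property. Let Assumptions 1 and 2 hold with $\nu\le c_0/\ell$ and $s\le c_0n_1n_2n_3$. With probability at least $1-(n_1n_3)^{-10}$, the following statements hold simultaneously for all $S_0$ supported in $\Omega$, all $\delta\ge0$, all $E_0$ with $\|E_0\|_F\le\delta$, and all solutions of Problem (2).*

*(I). The estimation errors satisfy*

$$\max\{\|\hat L-L_0\|_F,\ \|\hat S-S_0\|_F\}\le\big(24\sqrt{n_2n_3}+48\sqrt\nu\,K\big)\delta\le72K\delta. \tag{9}$$

*(II). Let $D=\hat L+\hat S-L_0-S_0$, so that $\|D\|_F\le2\delta$. For every horizontal slice $i$,*

$$\|(\mathcal P_{\Omega^\perp}\hat S)_i\|_1\le4\|D_i\|_1+30\,\frac{n_2n_3}{n_1}\,\|D\|_1. \tag{10}$$

Nothing is assumed about the singular values of $L_0$. The corruption values and the noise may depend on $\Omega$.

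**Remark 1.** Since $\sqrt\nu K=\sqrt{\mu r\min\{n_1,n_2n_3\}}$, Theorem 1 has the following consequences.

- (I). When $n_3=1$, both errors are $O(\sqrt{\mu r\,n_2}\,\delta)$. This improves the bound in [2] by a factor of order $\sqrt{n_1/(\mu r)}$.
- (II). When $n_3=1$ and $\mu r=O(1)$, the order stated for $\hat L$ in (3) is valid, and it also holds for $\hat S$.
- (III). When $\delta=0$, recovery is exact.

**Remark 2.** The proof uses only $\|D\|_F\le2\delta$ and the fact that $(\hat L,\hat S)$ minimizes $\|L\|_{\rm TNN}+\lambda\|S\|_1$ among pairs with the same sum. Theorem 1 therefore also applies to the penalized model in [1] and the square root model in [6], with $2\delta$ replaced by $\|E_0\|_F+\|M-\hat L-\hat S\|_F$.

## 4. A Matching Lower Bound

We now show that both branches of (4) are attained, even without corruptions.

**Theorem 2** (A Lower Bound for Every Solution). *Fix $\tau\ge1$. Let $n_1\ge n_2$ and $n_1n_3\le n_2^\tau$, with $n_2$ sufficiently large in terms of $\tau$. Put $\nu=\ell^{-3}$ and $S_0=0$. There exist $L_0$ satisfying Assumption 1 with $\|U*V^\top\|_\infty\le\sqrt\nu\,\lambda$, a number $\delta>0$, and $E_0$ with $\|E_0\|_F\le\delta$, such that every solution of Problem (2) satisfies*

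$$\min\{\|\hat L-L_0\|_F,\ \|\hat S-S_0\|_F\}\ge\frac{K\delta}{\ell^8}. \tag{11}$$

These instances meet the hypotheses of Theorem 1 and of the exact recovery theorem in [4]. The two theorems give Table 1.

**Table 1.** Worst-case ratio of error to noise, up to logarithmic factors, for polynomially related dimensions.

| Shape | Ratio |
|---|---|
| $n_2\le n_1\le n_2n_3$ | $\sqrt{n_1n_2n_3}$ |
| $n_1\ge n_2n_3$ | $n_2n_3$ |
| Matrices of any aspect ratio | $n_2$ |

The construction places blocks of false corruptions at the nodes of a tree. Modulo the tangent space, the contribution of each internal node is cancelled by its children, and only a small dense tensor remains. This remainder serves as the noise, while the root carries a constant fraction of the $l_1$-mass.

The dependence on $n_1$ arises because incoherence bounds the leverage of a row only on average over frequencies. We narrow the frequency band at each level of the tree, which lets each level occupy fewer rows. The process ends at one row or at a bounded number of frequencies. These two cases are the two branches of (4).

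**Remark 3.** For fixed $n_3$ and large $n_2$, these instances also satisfy the hypotheses of Theorem 1 in [1]. They exceed the first bound in (3) by a factor of order at least $\sqrt{n_2}/\ell^8$.

The gap is in Equation (A32) of [1]. It treats the averaging map $(X,Y)\mapsto(\frac{X+Y}2,\frac{X+Y}2)$ as a contraction for the norm $(\|X\|_F^2+\|Y\|_F^2/n_1)^{1/2}$. The pair $(0,Y)$ has norm $\|Y\|_F/\sqrt{n_1}$, whereas its image has norm at least $\|Y\|_F/2$.

## 5. Conclusions

This paper determined how the worst-case error of STPCP depends on the three dimensions, up to logarithmic factors. The error grows like $\sqrt{n_1}$ until $n_1=n_2n_3$ and then saturates at $n_2n_3\delta$.

Some questions remain. Our lower bound assumes polynomially related dimensions and uses nearly the largest admissible $\nu$. We have not determined the exact dependence on much smaller $\nu$, which includes the narrower rank condition of [1] when $n_3$ grows. It would also be interesting to extend (10) to missing entries.

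## Appendix A. Proofs of Lemmas and Theorems

### Appendix A.1. The Proof of Theorem 1

#### Appendix A.1.1. Key Lemmas for the Proof of Theorem 1

Here $T$ is the tangent space of $L_0$, and $C$ denotes absolute constants.

**Lemma A1.** *With probability at least $1-(n_1n_3)^{-10}$, we have $\|\mathcal P_\Omega\mathcal P_T\|\le\frac12$ and*

$$\|\mathcal P_\Omega X\|_1\le\frac14\|\mathcal P_{\Omega^\perp}X\|_1+\frac1{4\lambda}\|\mathcal P_{T^\perp}X\|_{\rm TNN}\quad\text{for all }X. \tag{A1}$$

**Proof.** First let $\Omega$ have independent Bernoulli$(\rho)$ indicators $\chi_e$, where $\rho$ is a small absolute constant. By (8), each standard basis tensor $e$ satisfies $\|\mathcal P_Te\|_F^2\le2\nu$. Also $\nu n_2\ge\|V\|_F^2\ge1$, so $n_1\ge\ell$.

The matrix Chernoff inequality [14] concerns a sum of independent positive semidefinite $N\times N$ matrices of norm at most $R$, whose expectation has norm $\rho$. It bounds the probability that the sum has norm at least $x\ge\rho$ by $N(\mathrm e\rho/x)^{x/R}$. Apply it to $\mathcal P_T\mathcal P_\Omega\mathcal P_T$ with $R=2\nu$ and $x=\frac14$. If $4\mathrm e^2\rho\le1$ and $c_0\le1/96$, the first assertion fails with probability at most $\mathrm e^{2\ell-1/(8\nu)}\le\mathrm e^{-10\ell}$.

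For (A1), define

$$\mathcal B=\{X:\|X\|_1+\lambda^{-1}\|\mathcal P_{T^\perp}X\|_{\rm TNN}\le1\},\qquad\zeta=\sup_{X\in\mathcal B}\Big|\sum_e(\chi_e-\rho)|X_e|\Big|.$$

It suffices to show $\rho+\zeta\le\frac15$. Put $\xi_e=\varepsilon_e\chi_e$ with independent uniform signs $\varepsilon_e$. Symmetrization and contraction ([15], Lemma 6.3 and Theorem 4.12) each cost a factor of two in any moment. Splitting $X=\mathcal P_TX+\mathcal P_{T^\perp}X$, we obtain

$$\|\zeta\|_{L^{10\ell}}\le4\Big\|\sup_{X\in\mathcal B}|\langle\xi,X\rangle|\Big\|_{L^{10\ell}}\le4\Big\|\max\{\|\mathcal P_T\xi\|_\infty,\ \lambda\|\xi\|_{\rm sp}\}\Big\|_{L^{10\ell}}.$$

Given $\kappa>0$, for small enough $\rho$ we have

$$\mathbb E\,\mathrm e^{x\xi_e}=1+\rho(\cosh x-1)\le\mathrm e^{\kappa^2x^2/2}\quad\text{for all }x.$$

Indeed, for $|x|\ge2/\kappa^2$ use $\cosh x\le\mathrm e^{|x|}$, and for the remaining $x$ take $\rho$ small. Recall that the maximum of $N$ subgaussian variables with variance proxy $\sigma^2$ has $L^{10\ell}$-norm at most $C\sigma\sqrt{\ell+\log N}$.

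The entries of $\mathcal P_T\xi$ have proxy $2\nu\kappa^2$. Moreover, $\|\xi\|_{\rm sp}\le2\max\operatorname{Re}u^{\mathsf H}\tilde\xi(\omega)v$, where $u,v$ range over $\frac14$-nets of the complex unit spheres. These are at most $n_39^{4n_1}$ variables with proxy $n_3\kappa^2$. Hence

$$\|\zeta\|_{L^{10\ell}}\le C\kappa\big(\sqrt{\nu\ell}+\sqrt{1+\ell/n_1}\big)\le C\kappa.$$

For small $\kappa$ and $\rho$, Markov's inequality gives $\rho+\zeta\le\frac15$ except with probability $\mathrm e^{-10\ell}$.

Both assertions pass to subsets of $\Omega$. If $c_0\le\rho$, the Bernoulli set has at least $s$ elements with probability at least $\frac12$. On that event, a random $s$-element subset of it is uniformly distributed. So the failure probability under Assumption 2 is at most $4\mathrm e^{-10\ell}\le(n_1n_3)^{-10}$. □

From now on we work on the event of Lemma A1.

**Lemma A2.** *For every $S_0$ supported in $\Omega$, there is $G_0$ with*

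$$\mathcal P_TG_0=U*V^\top,\quad\|\mathcal P_{T^\perp}G_0\|_{\rm sp}\le\tfrac12,\quad\mathcal P_\Omega G_0=\lambda\operatorname{sign}(S_0),\quad\|\mathcal P_{\Omega^\perp}G_0\|_\infty\le\tfrac\lambda2.$$

**Proof.** Let $Y=\lambda\operatorname{sign}(S_0)-\mathcal P_\Omega(U*V^\top)$. By (8) and (A1),

$$\langle Y,X\rangle\le\tfrac9{32}\big(\lambda\|\mathcal P_{\Omega^\perp}X\|_1+\|\mathcal P_{T^\perp}X\|_{\rm TNN}\big)\quad\text{for all }X.$$

The right side is the support function of a sum of two compact convex sets. Hence $Y=Y'+Y''$, where $Y'$ vanishes on $\Omega$, $\|Y'\|_\infty\le\frac9{32}\lambda$, $Y''\in T^\perp$ and $\|Y''\|_{\rm sp}\le\frac9{32}$. Take $G_0=U*V^\top+Y''$. □

A solution of (2) is optimal among pairs with the same sum. So there is

$$G\in\partial\|\hat L\|_{\rm TNN}\cap\lambda\,\partial\|\hat S\|_1.$$

Define

$$\Delta=\hat L-L_0,\qquad Z=\mathcal P_{\Omega^\perp}\hat S,\qquad\Xi=G-G_0,\qquad R=\Xi^\top*U*\Lambda^{1/2},$$

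where the square root is taken in each Fourier slice. Then $\|\Xi\|_\infty\le2\lambda$ and $\mathcal P_{\Omega^\perp}\Delta=\mathcal P_{\Omega^\perp}D-Z$. For every entry $e$,

$$\Xi_e(D-\Delta)_e=\Xi_e(\hat S-S_0)_e\ge\tfrac\lambda2|Z_e|. \tag{A2}$$

On $\Omega$ this is monotonicity of the subdifferential. Off $\Omega$ it follows from $|(G_0)_e|\le\lambda/2$.

**Lemma A3.** *We have*

$$\|\mathcal P_{T^\perp}\Delta\|_{\rm TNN}+\|R\|_F^2+\lambda\|Z\|_1\le4\lambda\|D\|_1,\qquad\|\Delta\|_1\le7\|D\|_1. \tag{A3}$$

**Proof.** Write

$$\langle\Xi,\Delta\rangle=\big(\|\hat L\|_{\rm TNN}-\langle G_0,\hat L\rangle\big)+\big(\|L_0\|_{\rm TNN}-\langle G,L_0\rangle\big).$$

By (6), the first term is at least $\frac12\|\mathcal P_{T^\perp}\Delta\|_{\rm TNN}$. For corresponding columns $u,v$ of $\tilde U(\omega),\tilde V(\omega)$,

$$1-\operatorname{Re}u^{\mathsf H}\tilde G(\omega)v\ge\tfrac12\|\tilde G(\omega)^{\mathsf H}u-v\|^2=\tfrac12\|\tilde\Xi(\omega)^{\mathsf H}u\|^2.$$

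Weighting by the singular values and summing shows that the second term is at least $\frac12\|R\|_F^2$. Now add (A2) over all entries and use $\langle\Xi,D\rangle\le2\lambda\|D\|_1$. This proves the first inequality. Together with (A1), it gives

$$\|\Delta\|_1\le\tfrac54(\|D\|_1+\|Z\|_1)+\tfrac1{4\lambda}\|\mathcal P_{T^\perp}\Delta\|_{\rm TNN}\le\tfrac{25}4\|D\|_1.\qquad\square$$

Monotonicity gives $\sum_i\langle\Xi_i,\Delta_i\rangle\ge0$. The next lemma shows that, in a tall tensor, no single term can be very negative.

**Lemma A4.** *For every $i$,*

$$\langle\Xi_i,\Delta_i\rangle\ge-15\lambda\frac m{n_1}\|D\|_1.$$

**Proof.** By (7), $\hat L=G*G^\top*(\Delta+L_0)$. Since $G_0^\top*U=V$ and $G_0*V=U$, this yields the identity

$$\Delta=G*G^\top*\Delta+G*R*\Lambda^{1/2}*V^\top+\Xi*V*\Lambda*V^\top.$$

Put $Y=\Xi_i*V*\Lambda^{1/2}$. Take the $i$-th horizontal slice and complete the square:

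$$\begin{aligned}\langle\Xi_i,\Delta_i\rangle&=\langle\Xi_i,(G*G^\top)_i*\Delta\rangle+\langle Y,G_i*R\rangle+\|Y\|_F^2\\&\ge-2\lambda\|(G*G^\top)_i*\Delta\|_1-\tfrac14\|G_i*R\|_F^2.\end{aligned}$$

Because $\|G\|_\infty\le\lambda$, both $\|G_i\|_F^2$ and $\|G*G^\top\|_\infty$ are at most $m\lambda^2=n_2/n_1$. Each entry of $\Delta$ contributes to $n_3$ entries of $(G*G^\top)_i*\Delta$. Using also (5), we get

$$\|(G*G^\top)_i*\Delta\|_1\le\frac m{n_1}\|\Delta\|_1,\qquad\|G_i*R\|_F^2\le\frac m{n_1}\|R\|_F^2.$$

The claim follows from (A3). □

#### Appendix A.1.2. Proof of Theorem 1

**Proof.** Summing (A2) over slice $i$ gives

$$\tfrac\lambda2\|Z_i\|_1\le2\lambda\|D_i\|_1-\langle\Xi_i,\Delta_i\rangle.$$

Lemma A4 now proves (10).

Let $\Sigma^2=\sum_i\|Z_i\|_1^2$. Multiply (10) by $\|Z_i\|_1$ and sum over $i$. We have $\|Z\|_1\le4\|D\|_1$, $\|D_i\|_1\le\sqrt m\|D_i\|_F$ and $\|D\|_1\le\sqrt{n_1m}\|D\|_F$. Therefore

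$$\Sigma^2\le4\sqrt m\,\|D\|_F\,\Sigma+120m^2\|D\|_F^2,$$

so $\Sigma\le14m\|D\|_F$. Also $\Sigma\le\|Z\|_1\le4\sqrt{n_1m}\|D\|_F$. Hence $\Sigma\le14K\|D\|_F$.

By (8) and $\sqrt{n_2m}\le K$,

$$\|\mathcal P_TZ\|_F\le\|U^\top*Z\|_F+\|Z*V\|_F\le\sqrt{\frac{\nu n_2}{n_1}}\,\|Z\|_1+\sqrt\nu\,\Sigma\le18\sqrt\nu K\|D\|_F.$$

By (5) and (A3), $\|\mathcal P_{T^\perp}\Delta\|_F\le4\sqrt m\|D\|_F$. Since $\|\mathcal P_\Omega\mathcal P_T\|\le\frac12$,

$$\tfrac34\|\mathcal P_T\Delta\|_F\le\|\mathcal P_T\mathcal P_{\Omega^\perp}\mathcal P_T\Delta\|_F\le\|D\|_F+\|\mathcal P_TZ\|_F+\|\mathcal P_{T^\perp}\Delta\|_F.$$

Thus $\|\Delta\|_F\le(11\sqrt m+24\sqrt\nu K)\|D\|_F$. Finally, $\hat S-S_0=D-\Delta$ and $\|D\|_F\le2\delta$, which gives (9). □

### Appendix A.2. The Proof of Theorem 2

#### Appendix A.2.1. Key Lemmas for the Proof of Theorem 2

Take a complete $b$-ary tree of depth $d$ with $k$ nodes, where $b\ge5$. The leaves have level $0$, the root $o$ has level $d$, and $h(v)$ is the level of node $v$. Write $v^+$ for the parent of $v$. Define unit row vectors in $\mathbb R^k$ by

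$$y_o=e_o,\qquad y_v=\sqrt{\frac b{b-1}}\Big(e_v-\frac1b\sum_{u:\,u^+=v^+}e_u\Big).$$

The children of any node have vectors summing to zero, with pairwise inner products $-1/(b-1)$. All other pairs are orthogonal.

Fix nested bands $\Gamma_0\supseteq\dots\supseteq\Gamma_d$, where $\Gamma_h=\{-g_h,\dots,g_h\}$ and $2g_h+1\le n_3$. Let $x_v\in\mathbb R^{1\times k\times n_3}$ have Fourier slices $\sqrt{n_3/|\Gamma_{h(v)}|}\,y_v$ on $\Gamma_{h(v)}$ and zero elsewhere. Then $\|x_v\|_F=1$.

Define $\alpha,\beta\in\mathbb R^{k\times k\times n_3}$ by their horizontal slices, together with weights $z_v$:

$$\begin{aligned}&\alpha_v=x_v+\tfrac14x_{v^+},\qquad\beta_v=\tfrac{16}{15}\big(x_v-\tfrac14x_{v^+}\big),\qquad z_v=(b/16)^{h(v)}\qquad(v\ne o),\\&\alpha_o=\beta_o=x_o,\qquad z_o=\tfrac{16}{15}(b/16)^d.\end{aligned}$$

**Lemma A5.** *The following statements hold.*

*(I). We have $\|\alpha*\beta^\top\|_\infty=1$ and $(\alpha*\beta^\top)_{vv0}=1$ for all $v$. Entries $(u,v,t)$ of modulus one have $u=v$. If $g_d\ge1$, the only such entry with $u=v=o$ has $t=0$.*

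*(II). The tensor $\Phi=\sum_vz_v\,\alpha_v^\top*\beta_v$ equals $\frac{16}{15}\sum_{h(v)=0}x_v^\top*x_v$.*

*(III). The matrices $\tilde\alpha_v(0)^\top\tilde\beta_v(0)$ are linearly independent.*

*(IV). The slices of $\alpha$ at level $h$ form a tensor of squared spectral norm at most $Cbn_3/|\Gamma_{\min\{h+1,d\}}|$. The same holds for $\beta$.*

**Proof.** (I). By Cauchy–Schwarz, $\|x_u*x_v^\top\|_\infty\le|\langle y_u,y_v\rangle|$. For $u\ne v$, expanding the product gives

$$\|\alpha_u*\beta_v^\top\|_\infty\le\tfrac{16}{15}\big(\tfrac14+\tfrac14+\tfrac14+\tfrac1{16}\big)<1.$$

For the diagonal, fix $t$ and let $\vartheta=2\pi t/n_3$. By symmetry we may take $\vartheta\in[0,\pi]$. Put

$$c_h=\frac1{|\Gamma_h|}\sum_{\omega\in\Gamma_h}\cos(\omega\vartheta).$$

The entry $(v,v,t)$ equals $(16c_h-c_{h+1})/15$ at level $h<d$, and equals $c_d$ at the root. It is one at $t=0$.

For $\vartheta>0$ we have $c_h=\sin(|\Gamma_h|\vartheta/2)/(|\Gamma_h|\sin(\vartheta/2))$. If this is negative, then $\vartheta/2>\pi/|\Gamma_h|$ and the denominator is at least $2$. So $c_h\ge-\frac12$, and all diagonal entries exceed $-1$.

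The function $\psi(\omega)=1-\cos(\omega\vartheta)=\frac12|1-e^{\mathrm i\omega\vartheta}|^2$ satisfies

$$\psi(\omega)\le2\psi(\omega')+2\psi(\omega'-\omega).$$

For $\omega\in\Gamma_h$, at least half of the $\omega'\in\Gamma_h$ have $\omega'-\omega\in\Gamma_h$. Averaging over them gives $\psi(\omega)\le8(1-c_h)$. Hence $1-c_{h+1}\le8(1-c_h)$, and the diagonal entries are at most one. If $g_d\ge1$ and $t\ne0$, then $c_d<1$.

(II). The children of a node $u$ satisfy $\sum x_v=0$, so the cross terms cancel:

$$\sum_{v^+=u}\alpha_v^\top*\beta_v=\frac{16}{15}\sum_{v^+=u}x_v^\top*x_v-\frac b{15}\,x_u^\top*x_u.$$

With the weights $z_v$, the sum over all levels telescopes.

(III). Suppose a nontrivial combination vanishes, and let $h$ be the lowest level with a nonzero coefficient. Project on both sides onto the span of the $y_v$ at level $h$. This gives a nontrivial relation among the matrices $y_v^\top y_v$ at that level. Their Gram matrix has unit diagonal and off-diagonal row sums at most $1/(b-1)$, a contradiction.

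(IV). The matrix with rows $y_v$ at a given level has norm at most $2$. The matrix with rows $y_{v^+}$ has norm at most $2\sqrt b$. Apply these bounds in each Fourier slice. □

**Lemma A6.** *Let $X\in\mathbb R^{n\times k\times n_3}$ with $n,k\le n_1$, and fix $k$ disjoint groups of $p$ indices each. There is a real tensor $F$ with $F^\top*F=I$ such that the range of every $\tilde F(\omega)$ is the span of the group indicators, and*

$$\|X*F^\top\|_\infty\le C\sqrt{\frac\ell{kpn_3}}\ \max_i\|X_i\|_F.$$

**Proof.** Let $\mathbf C$ be the orthogonal discrete cosine matrix of order $k$, whose entries have modulus at most $\sqrt{2/k}$. Define $O$ by

$$\tilde O(\omega)=\operatorname{diag}(\varepsilon_{\omega,1},\dots,\varepsilon_{\omega,k})\,\mathbf C,$$

where the signs are uniform and independent subject to $\varepsilon_{-\omega,j}=\varepsilon_{\omega,j}$. Then $O$ is real and orthogonal.

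Each entry of $X_i*O$ is a sum of independent signs whose squared coefficients total at most $4\|X_i\|_F^2/(kn_3)$. By Hoeffding's inequality and a union bound, some choice of signs gives $\|X_i*O\|_\infty\le C\sqrt{\ell/(kn_3)}\|X_i\|_F$ for all $i$. Take $F=E*O^\top$, where every Fourier slice of $E$ has the normalized group indicators as columns. □

#### Appendix A.2.2. Proof of Theorem 2

**Proof.** Here $C$ and $c$ are positive constants depending only on $\tau$. Note that $\ell$ is comparable to $\log n_2$.

**(A) Parameters.** Put $d=\lceil3\tau\rceil$ and $b=\lfloor(n_2/\ell^5)^{1/d}\rfloor$. Then $cn_2/\ell^5\le k\le2n_2/\ell^5$. Define

$$p_0=\Big\lfloor\frac{n_1}{4k}\Big\rfloor,\qquad q=\Big\lfloor\frac{n_2}{4k}\Big\rfloor,\qquad w=\min\{n_3,p_0\},\qquad p_h=\lceil p_0w^{-h/d}\rceil.$$

Let $|\Gamma_h|$ be the largest odd integer not exceeding $\min\{n_3,\,3n_3w^{-h/d}\}$. Then

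$$\tfrac13n_3w^{-h/d}\le|\Gamma_h|\le3n_3w^{-h/d},\qquad p_h\le2p_0w^{-h/d},\qquad bw^{1/d}\le n_2^{1/3}. \tag{A4}$$

Also $g_d\ge1$ whenever $n_3\ge3$.

Give each node $v$ a group $I_v$ of $p_{h(v)}$ rows and a group $J_v$ of $q$ columns. Reserve three further families of $k$ row groups of size $p_0$, and two further families of $k$ column groups of size $q$. All groups can be chosen disjoint.

Let $P$ and $Q$ be the tensors whose Fourier slices all have columns $\mathbf 1_{I_v}$ and $\mathbf 1_{J_v}$, respectively. Define $\bar P$ and $\bar Q$ in the same way with columns $\mathbf 1_{I_v}/|I_v|$ and $\mathbf 1_{J_v}/q$. Put

$$a=\tfrac12\sqrt{n_1}\,n_2^{-1/4},\qquad a'=\tfrac12\sqrt{n_3}\,n_2^{1/4},$$

so that $\lambda aa'=\frac14$. By Lemma A5(IV) and (A4), for large $n_2$,

$$\|P*\alpha\|_{\rm sp}^2\le Cbp_0w^{1/d}\le a^2,\qquad\|Q*\beta\|_{\rm sp}^2\le Cbqw\le a'^2. \tag{A5}$$

**(B) The dual tensor.** Apply Lemma A6 to $\beta$ and the first reserved row family, obtaining $F$. Set $A=P*\alpha+aF$. Apply the lemma to $A$ and the first reserved column family, obtaining $F'$. Set

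$$B=Q*\beta+a'F',\qquad W=\lambda A*B^\top.$$

The two terms of $A$ occupy disjoint rows, as do those of $B$. So (A5) gives $\|W\|_{\rm sp}\le2\lambda aa'=\frac12$. Furthermore,

$$W/\lambda=P*\alpha*\beta^\top*Q^\top+aF*\beta^\top*Q^\top+a'A*F'^\top, \tag{A6}$$

and these three terms have disjoint supports. Horizontal slices of $\beta$ have Frobenius norm at most $2$, and those of $A$ have norm at most $C\sqrt k\,n_2^{-1/4}$. By Lemma A6, the entries of the last two terms are bounded by $C\sqrt\ell\,n_2^{-1/4}$ and $C\sqrt{k\ell/n_2}$, respectively. Both bounds are less than one.

**(C) The singular spaces.** For each $\omega$, let $\mathcal U(\omega)$ be spanned by the indicators of the following $2k$ row groups:

- the $k$ groups of the first reserved family;
- for each $v$, the group $I_v$ if $\omega\in\Gamma_{h(v)}$, and the $v$-th group of the second reserved family otherwise.

The matrix $\tilde A(\omega)$ has rank $k$, and its range lies in $\mathcal U(\omega)$. Let $\tilde U'(\omega)$ be an orthonormal basis of the orthogonal complement of this range in $\mathcal U(\omega)$.

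Similarly, let $\mathcal V$ be spanned by the indicators of the $J_v$ and of the first reserved column family. Let $\tilde V'(\omega)$ be an orthonormal basis of the orthogonal complement of the range of $\tilde B(\omega)$ in $\mathcal V$. Choose these bases conjugate-symmetrically, so that $U'$ and $V'$ are real.

A row $i\in I_v$ is used only on $\Gamma_{h(v)}$, so

$$\|U_i'\|_F^2\le\frac{|\Gamma_{h(v)}|}{n_3p_{h(v)}}\le\frac{Ck}{n_1}.$$

For the other rows, $\|U_i'\|_F^2\le1/p_0$. Also $\|V_j'\|_F^2\le1/q$.

Apply Lemma A6 to $U'$ and the last reserved column family, obtaining $V''$. Apply it to $V'$ and the last reserved row family, obtaining $U''$. Put

$$U=[U',U''],\qquad V=[V'',V'],\qquad r=2k.$$

Then $U^\top*U=V^\top*V=I$, and

$$\max_i\|U_i\|_F^2\le\frac{Ck}{n_1},\qquad\max_j\|V_j\|_F^2\le\frac{Ck}{n_2},\qquad\|U*V^\top\|_\infty^2\le\frac{Ck\ell}{n_2}\lambda^2. \tag{A7}$$

Since $k\le2n_2/\ell^5$, all incoherence requirements of the theorem hold strictly for large $n_2$.

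Let $T$ be the tangent space of these factors, and put $G=U*V^\top+W$. We have $U^\top*A=0$ and $V^\top*B=0$. Hence $W\in T^\perp$ and $\|G\|_{\rm sp}=1$. The tensors $U*V^\top=U'*V''^\top+U''*V'^\top$ and $W$ have disjoint supports. Therefore $\|G\|_\infty=\lambda$, and this value is attained only through the first term of (A6).

**(D) A concentrated tensor close to $T$.** Let $\mathsf z$ have Fourier slices $\operatorname{diag}(z_v)$, and define

$$Z=\bar P*\mathsf z*\bar Q^\top,\qquad N=\frac1{aa'}F*\Phi*F'^\top.$$

The tensor $Z$ is nonnegative and has total mass $z_v$ on $I_v\times J_v\times\{0\}$. By Lemma A5(I), $G=\lambda$ on its support. By Lemma A5(II), $\Phi\ne0$ and $\|\Phi\|_{\rm sp}\le4$. Thus

$$0<\|N\|_F\le16\lambda\sqrt k. \tag{A8}$$

We claim that $Z-N\in T$. Let $\Pi$ have diagonal Fourier slices whose $v$-th entry is the indicator of $\omega\in\Gamma_{h(v)}$. The bands are nested, so $\Pi*\alpha=\alpha$ and $\Pi*\beta=\beta$. Consequently,

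$$Z-N=\bar P*\mathsf z*\Big(\bar Q-\frac{F'*\beta^\top}{a'}\Big)^{\!\top}+\Big(\bar P*\Pi-\frac{F*\alpha^\top}a\Big)*\frac{\mathsf z*\beta*F'^\top}{a'}.$$

The first parenthesis has Fourier columns in $\mathcal V$ and is annihilated by $B^\top$. It therefore lies in the range of $V'$. The second has Fourier columns in $\mathcal U(\omega)$ and is annihilated by $A^\top$. It therefore lies in the range of $U'$. This proves the claim, and we may write

$$Z-N=U*X^\top+Y*V^\top.$$

**(E) The instance.** Put $\theta=3\|N\|_F/\sqrt r$ and $\delta=\theta\|G\|_F$. Since $\|W\|_F^2\le r$ and $\|G\|_F^2=r+\|W\|_F^2$, we have $\delta\le5\|N\|_F$ and

$$\|N+\theta W\|_F^2\le7\|N\|_F^2+\theta^2\|W\|_F^2<\delta^2. \tag{A9}$$

For $\sigma>\theta$, define

$$L_0=\sigma(U+Y/\sigma)*(V+X/\sigma)^\top,\qquad L_1=(\sigma-\theta)U*V^\top,\qquad M=L_1+Z+\theta G.$$

Then $E_0=M-L_0=N+\theta W-Y*X^\top/\sigma$. By (A9), $\|E_0\|_F\le\delta$ for large $\sigma$.

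As $\sigma\to\infty$, the tensor $L_0/\sigma$ converges to $U*V^\top$, and each of its Fourier slices eventually has rank exactly $r$. The singular projectors and polar factors of these slices therefore converge as well. By (A7), $L_0$ satisfies the required incoherence conditions for large $\sigma$. Fix such a $\sigma$.

**(F) The solutions.** Every feasible pair satisfies

$$\|L\|_{\rm TNN}+\lambda\|S\|_1\ge\langle G,L+S\rangle\ge\langle G,M\rangle-\delta\|G\|_F,$$

and $(L_1,Z)$ attains equality. So every solution $(\hat L,\hat S)$ attains equality. It follows that

- $\hat L+\hat S=L_1+Z$;
- $\hat L\in T$, by (6) and $\|W\|_{\rm sp}\le\frac12$;
- $\hat S$ is supported where $|G|=\lambda$, hence in the blocks $I_v\times J_v\times\mathbb Z_{n_3}$.

In particular, $\hat S-Z\in T$, so $A^\top*(\hat S-Z)*B=0$. Let $s_v$ be the sum of the entries of $\hat S$ in block $v$. At frequency zero, the last identity reads

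$$\sum_v(s_v-z_v)\,\tilde\alpha_v(0)^\top\tilde\beta_v(0)=0.$$

By Lemma A5(III), $s_o=z_o\ge ck$. By Lemma A5(I), the root block of $\hat S$ has at most $2p_dq$ nonzero entries, where the factor $2$ covers $n_3=2$. Hence $\|\hat S\|_F^2\ge ck^2/(p_dq)$.

Finally, use $\delta\le5\|N\|_F$, (A4), (A8) and $w\ge c\min\{n_3,n_1/n_2\}$:

$$\frac{\|\hat S\|_F^2}{\delta^2}\ge\frac{ckn_1n_3}{p_dq}\ge\frac{ck^3n_3w}{n_2}\ge c\Big(\frac k{n_2}\Big)^3K^2\ge\frac{cK^2}{\ell^{15}}.$$

Since $S_0=0$, we also have $\|\hat L-L_0\|_F\ge\|\hat S\|_F-2\delta$. As $K\ge n_2$, inequality (11) follows for large $n_2$. □
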